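# Sharp Approximation Thresholds for Randomized Stackelberg Location Planning under Cumulative Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning temporary facilities against a competitor is $\Sigma_2^p$-hard when unmet demand accumulates. We determine how much of the optimal Stackelberg profit can nevertheless be secured when rewards are identical and the leader may randomize her schedule. The problem has two sharp approximation thresholds. One linear program secures any fraction below an explicit constant $\kappa\approx0.2725$, and no polynomial-time algorithm exceeds $\kappa$ unless $\mathrm{NP}=\mathrm{RP}$. Polynomially many calls to a single-level integer programming solver secure one half, and exceeding one half is $\Sigma_2^p$-hard. Both algorithms accept arbitrary customer rankings, horizons and numbers of facilities. Their guarantees hold against every schedule of the competitor, whether or not it is a best response.

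**Keywords:** Facility Location, Stackelberg Competition, Cumulative Demand, Approximation Algorithms.

## 1 Introduction

A firm that operates temporary facilities can let demand build up in a region before serving it, but a competitor may arrive first. Silva, Carvalho and Jena (2026) model this situation as the *Competitive Dynamic Facility Location Problem under Cumulative Customer Demand* (CDFLP-CCD). A leader commits to *her* location schedule, and a follower then maximizes *his* profit.

They prove that the optimistic variant is $\Sigma_2^p$-hard. Their best exact method solves fewer than half of their seven-period instances within a day, while ignoring the competitor loses about half of the profit. This leaves a central question: how much of the optimal profit can be *guaranteed* without solving the bilevel program?

We answer this question for identical rewards and a leader who may announce a lottery over schedules. The follower knows the lottery but not its draw. Lotteries can only raise the optimal profit, so our guarantees also hold relative to the optimum of the original problem. Our contributions are the following.

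1. We show that the polynomial-time approximation threshold is exactly $\kappa\approx0.2725$. The algorithm solves one linear program and never computes a reaction of the follower.
2. We show that the threshold with an NP oracle, that is, with a single-level integer programming solver, is exactly $1/2$.
3. For one facility per period and strict rankings, the main setting of Silva et al., the second threshold remains $1/2$. The first lies between $\kappa$ and $1-1/\sqrt e\approx0.393$, so the two are still distinct. We do not determine its exact value in this subclass.
4. We give guarantees, which we do not claim to be tight, for unequal rewards, unequal numbers of facilities, and a follower who observes past draws.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the thresholds and presents the algorithms. Section 5 concludes, and Appendix A contains the proofs.

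## 2 Literature Review

### 2.1 Complexity of Competitive Location

Leader–follower location is $\Sigma_2^p$-hard on networks (Noltemeier et al., 2007) and in the plane (de Berg et al., 2019). Known approximation results exploit low-dimensional geometry (Banik et al., 2015) or logit demand (Qi et al., 2024). For other bilevel problems, Grüne and Wulf (2023) prove general completeness results, and Henke and Wulf (2024) prove inapproximability.

### 2.2 Randomized Strategies

Conitzer and Sandholm (2006) compute optimal randomized commitments when strategies are listed explicitly. Tennenholtz (2002) proposed comparing worst-case guarantees with equilibrium payoffs. Zero-sum games with exponentially many strategies are treated by Immorlica et al. (2011), by Wang and Wang (2026) for coverage interdiction, and by Wilder (2018) for submodular payoffs. Wilder's algorithms require a best-response oracle for the opponent, whose problem is NP-hard here.

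### 2.3 Relation to Our Work

Our benchmark is the Stackelberg value of a non zero-sum game, which can exceed the maximin value. We know of no earlier constant-factor guarantee for it under arbitrary rankings.

Several of our tools are borrowed. Comparing profits with total coverage follows Vetta (2002). Answering an opponent with an independent copy of his strategy comes from maximal and stable lotteries (Fishburn, 1984; Cheng et al., 2019). Our test customers adapt the partition systems of Feige (1998), as used by Barman et al. (2021). Encoding variables by periods and clauses by customers follows Silva et al. (2026).

## 3 Mathematical Formulation

### 3.1 Problem Definition

There are locations $\mathcal I$, customers $\mathcal J$ and periods $1,\dots,T$. Customer $j$ spawns demand $d_j^t\ge0$ in period $t$ and ranks a set of *acceptable* locations, possibly with ties. A *schedule* opens at most $p\le|\mathcal I|$ locations in each period. Both players choose among the same schedules.

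Demand accumulates until an acceptable location is open. It then goes to the player with the better-ranked open location. If their best locations are equally ranked, the leader receives a fraction $\rho\in[0,1]$ and the follower receives the rest. Each unit of demand yields reward one. For schedules $\boldsymbol y$ of the leader and $\boldsymbol z$ of the follower, the profits are $\pi^L(\boldsymbol y,\boldsymbol z)$ and $\pi^F(\boldsymbol y,\boldsymbol z)$.

An instance is *basic* if $p=1$ and all rankings are strict.

### 3.2 Stylized Formulation

A *lottery* $Y$ is a random schedule, and its profits are expectations. The leader's optimal profit is

$$\mathrm{OPT}=\max_{Y}\ \max_{\boldsymbol z\in\mathcal F(Y)}\pi^L(Y,\boldsymbol z),\qquad\text{where }\mathcal F(Y)=\arg\max_{\boldsymbol z}\pi^F(Y,\boldsymbol z).$$

This value is at least the optimum of both the optimistic and the pessimistic CDFLP-CCD. It is also at least her profit in any Nash equilibrium of the simultaneous game.

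A lottery is a *$c$-approximation* if $\pi^L(Y,\boldsymbol z)\ge c\,\mathrm{OPT}$ for some $\boldsymbol z\in\mathcal F(Y)$. It is *$c$-safe* if this holds for every schedule $\boldsymbol z$. Our algorithms meet the stronger requirement, and our hardness results apply to the weaker one.

### 3.3 Profit Functions

A *demand unit* $u=(j,s)$ has weight $d_u=d_j^s$. If $t\ge s$ and location $i$ lies in the $r$-th best indifference class of $j$, set $k_u(t,i)=t|\mathcal I|+r$. If $t<s$ or $i$ is unacceptable, set $k_u(t,i)=\infty$. Let $k_u(\boldsymbol y)$ be the least rank of a pair opened by $\boldsymbol y$, with $\min\emptyset=\infty$.

The player with the smaller rank captures $u$. Let $\theta\in\{0,1\}$ be an independent coin with $\Pr[\theta=1]=\rho$. With $\infty+1=\infty$,

$$\pi^L(\boldsymbol y,\boldsymbol z)=\sum_ud_u\Pr[k_u(\boldsymbol y)<k_u(\boldsymbol z)+\theta],\tag{1}$$

$$\pi^F(\boldsymbol y,\boldsymbol z)=\sum_ud_u\Pr[k_u(\boldsymbol z)<\infty,\ k_u(\boldsymbol y)\ge k_u(\boldsymbol z)+\theta].\tag{2}$$

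Algorithms must return a lottery in a form that allows sampling, and computing each probability $\Pr[k_u(Y)<\beta]$, in polynomial time.

## 4 Solution Methods

### 4.1 Theoretical Complexity

For $\gamma,q\in[0,1]$, define

$$g(\gamma,q)=\int_0^q\big(1-e^{-(1-\gamma)s}\big)\,ds+(1-q)\big(1-e^{-(1-\gamma)q-\gamma(1-q)}\big),\qquad \kappa=\max_\gamma\min_q g(\gamma,q).$$

**Lemma 1.** *The maximum is attained at some $\gamma\le1/3$. Moreover, $\kappa=\min_q\max_\gamma g(\gamma,q)$ and $0.270<\kappa<0.275$.*

Numerically, $\kappa\approx0.2725$, with $\gamma\approx0.322$ and $q\approx0.41$.

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) A $(\kappa-\varepsilon)$-safe lottery can be computed by solving one linear program of polynomial size.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a $(\kappa+\varepsilon)$-approximation, even when $T=1$ and $\rho=0$.*

*(c) A $1/2$-safe lottery can be computed in polynomial time with an NP oracle.*

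*(d) Unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$, no polynomial-time algorithm with an NP oracle finds a $(1/2+\varepsilon)$-approximation, even for basic instances with $\rho=1/2$.*

The proof of (b) uses ties and many facilities. The next theorem shows that the oracle also helps without them.

**Theorem 2.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a $(1-1/\sqrt e+\varepsilon)$-approximation for basic instances with $\rho=0$.*

### 4.2 Removing the Lower Level

Both algorithms rest on an upper bound that holds for every schedule of the follower. For ranks $x,z,b$, let

$$G(x,z,b)=\mathbb I\big[x<b\ \text{ or }\ (b=\infty\text{ and }z<\infty)\big].$$

**Lemma 2.** *Let $X$ be a lottery and $\boldsymbol z\in\mathcal F(X)$. For every schedule $\boldsymbol w$,*

$$\pi^L(X,\boldsymbol z)\le\sum_ud_u\,\mathbb E\,G\big(k_u(X),k_u(\boldsymbol z),k_u(\boldsymbol w)+\theta\big)\le\pi^L(X,\boldsymbol w)+\pi^L(\boldsymbol z,\boldsymbol w).$$

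Thus an even mixture of an optimal commitment and the follower's reaction to it is $1/2$-safe. Every maximin lottery is then $1/2$-safe too, and the algorithm for (c) computes one.

### 4.3 Linear Programming Algorithm

Let $\mathcal A=\{\boldsymbol a\ge0:\sum_ia_i^t\le p\text{ for all }t\}$ be the set of fractional schedules. Write $a_u(\beta)$ for the sum of $a_i^t$ over the pairs with $k_u(t,i)<\beta$.

A *scenario* is a tuple $(x,z,w,b)$ with entries in $\{1,\dots,(T+1)|\mathcal I|+1,\infty\}$ and $w\le b$. It records the three ranks in Lemma 2 and the bar $b$ that the leader must beat.

The polytope $\mathcal Q$ has variables $\boldsymbol\xi^x,\boldsymbol\xi^z,\boldsymbol\xi^w\in\mathcal A$ and one distribution $\mu_u$ over scenarios for each demand unit. For all $u$ and $\beta$, it requires

$$\mu_u(x<\beta)\le\xi_u^x(\beta),\qquad\mu_u(z<\beta)\le\xi_u^z(\beta),\qquad\mu_u(w<\beta)\le\xi_u^w(\beta).$$

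Fix a rational $c\in[\kappa-\varepsilon,(1-\varepsilon)\kappa]$. Also fix a rational, concave, nondecreasing, piecewise linear function $\phi$ with $(1-\varepsilon)(1-e^{-s})\le\phi(s)\le1-e^{-s}$ for $s\ge0$. Its number of pieces depends only on $\varepsilon$. Consider

$$\max_{\boldsymbol a\in\mathcal A}\ \min_{(\boldsymbol\xi,\mu)\in\mathcal Q}\ \sum_ud_u\,\mathbb E_{\mu_u}\big[\phi(a_u(b))-c\,G(x,z,b)\big].\tag{3}$$

Introducing variables $v_{u\beta}\le\phi(a_u(\beta))$ and dualizing the inner minimum turns (3) into a linear program of polynomial size.

**Algorithm 1.** Solve (3). In each period $t$, make $p$ independent draws. Each draw selects location $i$ with probability $a_i^t/p$, and nothing with the remaining probability. Open the selected locations.

Two inequalities show that (3) has nonnegative value. Let $H(\lambda)=\int_0^1(1-e^{-\lambda s})\,ds$.

**Lemma 3.** *For a random scenario, let $m(\beta)=\frac12\Pr[x<\beta]+\frac12\Pr[w<\beta]$. Then, for every $\lambda\ge0$,*

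$$\mathbb E\big[1-e^{-\lambda m(b)}\big]\ge H(\lambda)\Pr[x<b].$$

**Lemma 4.** *Let $\gamma\le1/3$ attain $\kappa$, and let $\alpha=(1-\gamma)/2$. For a random scenario, let $M(\beta)=\alpha\Pr[x<\beta]+\alpha\Pr[w<\beta]+\gamma\Pr[z<\beta]$. Then*

$$\mathbb E\big[1-e^{-M(b)}\big]\ge\kappa\,\mathbb E\,G(x,z,b).$$

### 4.4 Other Duopolistic Assumptions

**Proposition 1.** *For fixed $\varepsilon>0$, each of the following can be computed in polynomial time.*

*(i) If the follower has $r$ facilities per period: an $\big(H(\frac{2p}{p+2r})-\varepsilon\big)$-safe lottery.*

*(ii) If locations have rewards in $[1,R]$ and $\rho>0$: a $\frac{(1/e-\varepsilon)\rho}{(1+\rho)R}$-safe lottery.*

*(iii) If both players observe the past and move simultaneously in each period: a policy earning at least $\big(\frac1{2e+2}-\varepsilon\big)\mathrm{OPT}$ against every policy of the follower, without using future demands.*

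## 5 Conclusion

With identical rewards and randomized commitments, linear programming secures about 27% of the Stackelberg profit, and single-level integer programming secures half of it. Under standard complexity assumptions, neither fraction can be improved. Neither guarantee depends on how the follower behaves.

The exact polynomial-time threshold for basic instances remains open, as does the best dependence on unequal rewards. We have not tested the algorithms computationally.

## Appendix A: Mathematical Proofs

Throughout, $\varepsilon$ is small and rational, and $[n]=\{1,\dots,n\}$.

### A.1 Proof of Lemma 1

The function $g$ is continuous and concave in $\gamma$. With $s=1-q$, the derivative $\partial g/\partial q$ has the sign of $1+(1-2\gamma)s-e^{\gamma s}$. This expression is concave in $s$ and vanishes at $s=0$. Hence $g$ is first nonincreasing and then nondecreasing in $q$, so it is quasiconvex in $q$. Sion's minimax theorem (1958) lets us exchange the maximum and the minimum.

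At $\gamma=1/3$ the derivative is nonpositive, so $\min_qg(1/3,q)=H(2/3)>0.270$. For $\gamma>1/3$, we have $g(\gamma,1)=H(1-\gamma)<H(2/3)$. Thus the maximum is attained at some $\gamma\le1/3$.

Finally, $g(\gamma,0)\le1-e^{-0.32}<0.275$ for $\gamma\le0.32$, and $g(\gamma,1)\le H(0.68)<0.275$ for $\gamma\ge0.32$. ∎

### A.2 Hardness Proofs

In each reduction, the follower either stays *away* from the leader's *home* market or *attacks* it. He stays away only if the leader solves a hard problem.

#### A.2.1 Proof of Theorem 1(b)

We use two published results.

**Label cover** (Barman et al., 2021, Proposition 3.2). Fix $D\ge2$ and $\eta>0$. An instance consists of a regular $D$-uniform hypergraph on a vertex set $V$, a set of labels, and a map $\chi_{h,v}$ from labels to *colours* in $[R]$ for each hyperedge $h$ and each $v\in h$. For some constant $R$, it is NP-hard to distinguish the following cases.

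- YES: some labeling is *perfect*, meaning that in every hyperedge all vertices receive the same colour.
- NO: under every labeling, at most an $\eta$ fraction of the hyperedges contain two vertices of the same colour.

**Isolation** (Valiant and Vazirani, 1986). One can sample, in time polynomial in $n$, a system of parity equations such that any fixed nonempty subset of $\{0,1\}^n$ contains exactly one solution with probability $\Omega(1/n)$.

By Lemma 1, choose a rational $q\in(0,1)$ with $\max_\gamma g(\gamma,q)\le\kappa+\varepsilon/4$. Choose a positive rational $\delta<\min\{\varepsilon,q,1-q\}/20$ and integers $D,K\ge1/\delta$ with $qK$ integral. Set $\eta=\delta^3/D^2$.

**Reduction.** Using auxiliary variables, write a CNF formula stating that Boolean variables $\lambda_{v\ell}$ encode a perfect labeling that satisfies the sampled parity equations. Add an unconstrained *role variable* with values *away* and *attack*. Let $n$ be the total number of variables.

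Replace the hypergraph by enough disjoint copies that $n\le\delta|V|$, which preserves both label cover cases. All copies of a vertex share its variables $\lambda_{v\ell}$. Set $T=1$, $\rho=0$ and $p=|V|+n$.

There is one location for each of the $2n$ literals. There is also a location $(v,\ell,r)$ for each vertex $v$, label $\ell$ and role $r\in\{\text{home},\text{away},\text{attack}\}$. The customers are as follows.

- **Lock customers** have demand $3$ and are indifferent among their acceptable locations. There are four kinds.
  1. For each variable, one accepts its two literals.
  2. For each vertex, one accepts all its away and attack locations.
  3. For each clause, one accepts its literals.
  4. For each $v$, $\ell$ and $r\in\{\text{away},\text{attack}\}$, one accepts $(v,\ell,r)$, the literal $\neg\lambda_{v\ell}$, and the literal "the role is not $r$".
- **The bait customer** has demand $1-q-\delta$. It ranks all attack locations first and all home locations second.
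- **Test customers** share a total demand of $1$ equally. There is one for each hyperedge $h$ and each function $f:[R]\to[D]\times[K]$. Suppose that $v$ is the $i$-th vertex of $h$ and $f(\chi_{h,v}(\ell))=(i,s)$. If $s\le qK$, the customer accepts $(v,\ell,\text{home})$ and $(v,\ell,\text{attack})$ at *level* $s$. Otherwise it accepts $(v,\ell,\text{away})$ at level $s$. It accepts nothing else. It prefers smaller levels, and home to attack within a level.

**Informative schedules.** Consider a list of at most $(1+\delta)|V|$ vertex–label pairs. A hyperedge *collides* if two listed pairs on distinct vertices of it receive the same colour. The list is *informative* if more than a $3\delta$ fraction of the hyperedges collide. A schedule is informative if the pairs $(v,\ell)$ of its locations form an informative list. This can be checked in polynomial time.

In a NO instance, no list is informative. Indeed, by regularity and Markov's inequality, at most a $2\delta$ fraction of the hyperedges carry more than $D/\delta$ pairs. Give each vertex a random label from its listed pairs, or any label if it has none. Every other colliding hyperedge then has two equal colours with probability at least $(\delta/D)^2$. An informative list would thus yield a labeling exceeding the fraction $\eta$.

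Now suppose that the instance is YES and that exactly one perfect labeling $\ell^*$ survives the parity equations.

**Reactions of the follower.** Since $\rho=0$, the follower wins every lock customer for which he opens an acceptable location. All other demand totals less than $2$. So he serves all lock customers if he can.

The first two kinds have $p$ disjoint sets of acceptable locations, so he must open exactly one location from each set. The third kind forces a satisfying assignment. The fourth forces him to open $(v,\ell^*(v),r)$ for every $v$, with a common role $r$. Such schedules do serve all lock customers. Up to auxiliary literals, which do not affect profits, his only possible reactions are therefore $\boldsymbol z^*$, with role away, and $\boldsymbol w^*$, with role attack.

Let $c_h$ be the common colour of $h$ under $\ell^*$. For a test customer $(h,f)$, write $f(c_h)=(i^*,s^*)$, and call the customer *contested* if $s^*\le qK$. Contested customers have total demand $q$. The schedule $\boldsymbol w^*$ is acceptable exactly to these test customers, at level $s^*$. The schedule $\boldsymbol z^*$ is acceptable exactly to the others.

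**Positive direction.** Let the leader open $(v,\ell^*(v),\text{home})$ for every $v$. Beyond the lock customers, $\boldsymbol z^*$ earns $1-q$, while $\boldsymbol w^*$ earns only the bait $1-q-\delta$. The follower chooses $\boldsymbol z^*$, and the leader wins the bait and all contested customers. Hence $\mathrm{OPT}\ge1-\delta$.

**Negative direction.** Independent events with probabilities $p_i\le1/D$ and $\sum_ip_i\le s$ satisfy

$$\Pr[\text{at least one occurs}]\le1-e^{-sD/(D-1)}\le1-e^{-s}+2/D.\tag{4}$$

Let $\boldsymbol y$ be a schedule that is not informative. Against $\boldsymbol w^*$, it can win only test customers. On the vertices of $h$, let $Da_h$ count its home and attack locations, and let $Db_h$ count its away locations. By regularity, the mean of $a_h+b_h$ is at most $1+\delta$.

Fix a hyperedge $h$ that does not collide, and draw $f$ uniformly. Each colour is used by $\boldsymbol y$ on at most one vertex of $h$. Therefore each colour, including $c_h$, supplies an acceptable location with probability at most $1/D$. The values of $f$ on the other colours are independent of each other and of $f(c_h)$.

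Given $s^*\le qK$, the leader needs a location of level at most $s^*$. The probabilities that the other colours supply one sum to at most $a_hs^*/K$. Given $s^*>qK$, she needs any acceptable location, and the corresponding sum is at most $a_hq+b_h(1-q)$.

Apply (4), and replace the average over $s^*$ by an integral at a cost of at most $1/K$. Her share of the test customers of $h$ is at most $\Gamma(a_h,b_h)+4\delta$, where

$$\Gamma(a,b)=\int_0^q(1-e^{-as})\,ds+(1-q)\big(1-e^{-aq-b(1-q)}\big).$$

The same bound without the second term of $\Gamma$ holds for the contested part of her share.

The function $\Gamma$ is concave and nondecreasing, with $\Gamma(0,0)=0$ and $\Gamma(1-\gamma,\gamma)=g(\gamma,q)$. Hence the mean of $\Gamma(a_h,b_h)$ is at most $(1+\delta)\max_\gamma g(\gamma,q)$. Colliding hyperedges add at most $3\delta$, so

$$\pi^L(\boldsymbol y,\boldsymbol w^*)\le\kappa+\varepsilon/4+8\delta.$$

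Since the integral is at most $aq^2/2$, she also wins at most $q/2+8\delta$ of the contested demand.

Now let $Y$ be informative with probability at most $\delta$. Beyond the lock customers, $\boldsymbol w^*$ earns at least $(1-q-\delta)+(q/2-9\delta)>1-q$, while $\boldsymbol z^*$ earns at most $1-q$. The follower therefore attacks, and the leader earns at most

$$\kappa+\varepsilon/4+9\delta<(\kappa+\varepsilon)(1-\delta).$$

Every $(\kappa+\varepsilon)$-approximation is thus informative with probability greater than $\delta$. Run the supposed algorithm, draw a schedule, and accept if it is informative. This never accepts a NO instance, and it accepts a YES instance with inverse-polynomial probability. Repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎

#### A.2.2 Proof of Theorem 1(d)

This proof and the next use a counting fact.

**(P)** Suppose that $n$ customers have disjoint sets of acceptable locations, and that the $t$-th has no demand before period $t$. If one facility serves all of them by period $n$, it serves the $t$-th in period $t$.

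Consider a CNF formula with $m$ clauses on $n$ variables. It is $\Sigma_2^p$-complete to decide whether some assignment $a$ of the first $k$ variables has no satisfying extension (Wrathall, 1976). We first replace each of these $k$ variables by the majority of three new ones, which enlarges a 3CNF formula by a constant factor, and we keep the notation $k,n,m$. In a YES instance, we may then choose $a$ so that no assignment within Hamming distance one of $a$ has a satisfying extension.

**Reduction.** Set $p=1$, $\rho=1/2$ and $T=n+1$. We may use ties: splitting each customer into two halves that break ties in opposite orders gives a basic instance with the same profits.

The locations are *home*, *away*, literals $\lambda_{tv}$ for $t\le n$ and $v\in\{0,1\}$, and a set $\Omega$ of attack locations. The set $\Omega$ consists of $\omega_{tv}$ for $t\le k$, and $\omega_t$ for $k<t\le n$. Each customer spawns demand in one period, as follows. Locations within a set are tied.

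| Customer | Ranking | Demand | Period |
|---|---|---|---|
| Market A | home | $W$ | $n+1$ |
| Market B | $\Omega\succ$ home | $W$ | $n+1$ |
| Market C | $\Omega\succ$ away | $W$ | $n+1$ |
| Market D | away | $W$ | $n+1$ |
| Bonus | $\Omega$ | $1/2$ | $n+1$ |
| Clock $t\le n$ | $\{\lambda_{t0},\lambda_{t1}\}$ | $\Lambda$ | $t$ |
| Duty $(t,v)$, $t\le k$ | $\omega_{tv}\succ\lambda_{tv}$ | $S$ | $t$ |
| Duty $t$, $k<t\le n$ | $\omega_t$ | $S$ | $t$ |
| Each clause | {its literals, away} | $1$ | $1$ |

Set $S=9m^2n$ and $\Lambda=2(2nS+m+1)$. Choose $W$ so that the non-market demand totals $\varepsilon W$.

**Reactions of the follower.** His market profit depends only on the last period:

| Leader's location | He attacks | He opens away | He opens home |
|---|---|---|---|
| home | $2W$ | $2W$ | $W$ |
| away | $2W$ | $W$ | $2W$ |
| in $\Omega$ | $W$ | $W$ | $W$ |
| other or none | $2W$ | $2W$ | $2W$ |

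Attacking always maximizes his market profit and leaves the leader at most $W$ of the market. Any last move outside these three columns forfeits at least $W$, so it is not optimal.

Opening $\lambda_{t0}$ or $\lambda_{t1}$ in period $t$ maximizes his profit from clock $t$ against every schedule, and this profit is at least $\Lambda/2$. If he fails to do so for some $t$, then by (P) he misses some clock entirely. This costs more than all duty, clause and bonus demand together. Every optimal reaction therefore opens $\lambda_{t\sigma_t}$ in each period $t\le n$, for some assignment $\sigma$.

**Positive direction.** In a YES instance, the leader opens $\omega_{t,1-a_t}$ in periods $t\le k$, then $\omega_t$ in periods $k<t\le n$, and finally home. The only duties left to the follower are the $k$ duties $(t,a_t)$.

By extending $a$ and ending with away, he earns $2W+n\Lambda+kS+m$. Ending with home is worse.

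Suppose instead that he attacks. This adds the bonus $1/2$ and at most one duty. If $\sigma$ differs from $a$ in at least two of the first $k$ positions, he misses a duty. Otherwise he misses a clause. Either loss exceeds the bonus.

Every optimal reaction thus ends with away, and $\mathrm{OPT}\ge2W$.

**Negative direction.** In a NO instance, suppose that an optimal reaction $\boldsymbol z$ to some lottery does not attack. It leaves $n$ duties unserved: $(t,1-\sigma_t)$ for $t\le k$, and $t$ for $t>k$.

Suppose the leader fails to serve one of these by period $n$ with probability $\eta$. Switching his last move to that duty's attack location gains at least $\eta S/2-m$. Hence $\eta\le2m/S$.

With probability at least $1-2mn/S$, she therefore serves all $n$ duties by period $n$. By (P), she then opens $\omega_t$ in each period $k<t\le n$, and so serves no clause in those periods.

Let $\boldsymbol z'$ keep the first $k$ moves, extend them to a satisfying assignment, and end by attacking. Its market, clock and duty profits are at least those of $\boldsymbol z$. It gains at least $1/4$ from the bonus. On the event above, it also collects all clause demand remaining after period $k$. Its expected gain is at least $1/4-2m^2n/S>0$, a contradiction.

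Every optimal reaction thus attacks, and $\mathrm{OPT}\le(1+\varepsilon)W$. In a YES instance, a $(1/2+\varepsilon)$-approximation has value at least $(1+2\varepsilon)W$. An NP oracle lets us compute $\max_{\boldsymbol z\in\mathcal F(Y)}\pi^L(Y,\boldsymbol z)$ for a given $Y$, and so distinguish the two cases. ∎

#### A.2.3 Proof of Theorem 2

Take a rational $0<\delta<\varepsilon/20$, an integer $D\ge1/\delta$, and a label cover instance with $\eta=\delta^3/D^2$. Let $k=|V|$.

Form a universe of equally weighted elements $(h,f)$, with $f:[R]\to[D]$ and total weight $k$. The set indexed by $(v,\ell)$ contains $(h,f)$ if $v\in h$ and $v$ is the $f(\chi_{h,v}(\ell))$-th vertex of $h$. Each set has weight one, and a perfect labeling gives a partition into $k$ sets.

Define informative lists as in A.2.1. On a hyperedge that does not collide, different colours cover a random element independently, each with probability at most $1/D$. By (4) and concavity, a list of $\alpha k\le k$ sets that is not informative covers weight at most

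$$k(1-e^{-\alpha}+5\delta).\tag{5}$$

**Reduction.** Set $p=1$ and $\rho=0$. There are $(k+1)k$ *preliminary* periods followed by $k$ *market* periods.

Each preliminary period has its own parking location. Each market period has its own $2T$ attack locations, and its own away location for each set. Each set $S$ also has a home location and trigger locations $(S,i)$ for $i\in[k+1]$.

Fix a strict order of the locations, with attack locations first. Every customer ranks its acceptable locations in this order.

- **Clock $t$** spawns demand $\Lambda$ in period $t$. It accepts that period's parking, attack and away locations.
- **Bait $t$** spawns demand $1$ in market period $t$. It accepts that period's attack locations and all home locations.
- **Bonus $t$** spawns demand $\beta$ in market period $t$. It accepts that period's away locations.
- **Two copies of the universe** spawn their weights in the first market period. An element of the first accepts the home locations of its sets. An element of the second accepts their away locations.
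- **A trigger customer** for each attack location $\omega$, index $i\in[k+1]$ and element spawns demand $8\beta$ in period $1$. It accepts $\omega$ and each $(S,i)$ with $S$ containing the element.

Choose $\beta>0$ so that bonus and trigger demand totals at most $\delta$. Let $\Lambda$ exceed the total demand of all customers other than clocks.

The follower can win all clocks and baits by opening the favourite location of clock $t$ in each period $t$. Hence, by (P), every optimal reaction opens a location acceptable to clock $t$ in period $t$.

**Positive direction.** Given a partition, the leader serves all trigger customers in the preliminary periods and then opens the partition's home locations. Beyond its clock, a market period now gives the follower $1$ if he attacks, and at most $1+\beta$ if he stays away. The partition attains $1+\beta$ in every period, so he never attacks. The leader wins the first universe and all baits. Hence $\mathrm{OPT}\ge2k$.

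**Negative direction.** A schedule defines $k+3$ lists of sets: one for each trigger index, one for home locations opened in market periods, and one for away locations opened in market periods. Call it informative if one of these lists has length at most $k$ and is informative.

Since $T<(k+1)^2$, some trigger list has length at most $k$. If the schedule is not informative, that list misses an element by (5).

Let $Y$ be informative with probability at most $\delta$, and suppose that an optimal reaction stays away in market period $t$. Let $\zeta$ be the probability that the leader opens one of that period's attack locations in period $t$. Switching to the clock's favourite location gains at least $\zeta\Lambda+1-(1+\beta)$, so $\zeta\le\beta$.

Now let him switch to a uniformly random attack location of period $t$. With probability at least $(1-\delta)/2$, the leader's schedule is not informative and never opens that location. He then wins a trigger customer. His clock profit does not decrease, so he gains at least

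$$(1-\zeta)+4\beta(1-\delta)-(1+\beta)>0,$$

a contradiction.

He therefore attacks in every market period. Because he could have won all clocks and baits, he leaves at most $\delta$ of their demand to the leader. She earns at most $\delta$ from bonuses and triggers. Her $k$ market periods are divided between the two universes. By (5) and concavity, her total profit is at most $2k(1-e^{-1/2}+7\delta)$.

In a YES instance, every $(1-e^{-1/2}+\varepsilon)$-approximation is thus informative with probability greater than $\delta$. In a NO instance, no schedule is informative. Sampling gives $\mathrm{NP}=\mathrm{RP}$. ∎

### A.3 Algorithmic Proofs

#### A.3.1 Proof of Lemma 2

The two profits sum to the served demand, and $\pi^F(X,\boldsymbol z)\ge\pi^F(X,\boldsymbol w)$. Write $x=k_u(X)$, $z=k_u(\boldsymbol z)$ and $b=k_u(\boldsymbol w)+\theta$. By (2),

$$\pi^L(X,\boldsymbol z)\le\sum_ud_u\,\mathbb E\big[\mathbb I[\min(x,z)<\infty]-\mathbb I[b<\infty,\ x\ge b]\big].$$

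The bracket is at most one, and it is positive only when $G(x,z,b)=1$. This gives the first inequality. The second follows from (1) and $G(x,z,b)\le\mathbb I[x<b]+\mathbb I[z<b]$. ∎

#### A.3.2 Proof of Lemma 3

We first show that, for $\tau\in[0,1]$,

$$\mathbb E\min(m(b),\tau)\ge(\tau-\tau^2/2)\Pr[x<b].\tag{6}$$

Let $E$ be the event $m(b)<\tau$. Put $\eta=\Pr[E]$ and $P=\Pr[E,\ x<b]$, and let primes denote an independent copy of the scenario. If $b'\le x<b$, then $w'\le b'<b$. Hence

$$\mathbb I[x<b]\le\mathbb I[x<b']+\mathbb I[w'<b].$$

Take expectations on $E\cap E'$, and exchange the two copies in the first term on the right. This gives

$$\eta P\le\Pr[E,\ x'<b]+\Pr[E,\ w'<b]=2\,\mathbb E\big[m(b)\,\mathbb I[E]\big].$$

The left side of (6) is therefore at least $\eta P/2+\tau(1-\eta)$. Also, $\Pr[x<b]\le P+1-\eta$. Twice the difference between the two sides of (6) is thus at least

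$$P(\eta-2\tau+\tau^2)+\tau^2(1-\eta).$$

This expression is affine in $P\in[0,\eta]$. It is nonnegative at $P=0$ and equals $(\eta-\tau)^2$ at $P=\eta$. This proves (6).

Finally, $\tau-\tau^2/2=\int_0^1\min(s,\tau)\,ds$, and for $s\in[0,1]$,

$$1-e^{-\lambda s}=\lambda e^{-\lambda}\min(s,1)+\int_0^1\lambda^2e^{-\lambda\tau}\min(s,\tau)\,d\tau.$$

Combining the inequalities (6) with these nonnegative weights proves the lemma. ∎

#### A.3.3 Proof of Lemma 4

Put

$$q=\Pr[b<\infty],\qquad P=\Pr[x<b<\infty],\qquad Q=\Pr[b=\infty,\ \min(x,z)<\infty].$$

Then $\mathbb E\,G=P+Q$ and $(P,Q)\in[0,q]\times[0,1-q]$.

If $q>0$, condition on $b<\infty$ and let $m$ be the function of Lemma 3 for this conditional distribution. We have $M\ge2\alpha q\,m$. So finite bars contribute at least $P\,H(2\alpha q)$, which also holds when $q=0$.

A finite $b$ forces a finite $w$, and $\alpha\ge\gamma$. Hence $M(\infty)\ge\alpha q+\alpha P+\gamma Q$. It follows that

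$$\mathbb E\big[1-e^{-M(b)}\big]\ge\Psi(P,Q):=P\,H(2\alpha q)+(1-q)\big(1-e^{-\alpha q-\alpha P-\gamma Q}\big).$$

The function $\Psi$ is concave. It therefore suffices to check $\Psi(P,Q)\ge\kappa(P+Q)$ at the four corners. Recall that $2\alpha=1-\gamma$ and $g(\gamma,\cdot)\ge\kappa$.

- $\Psi(0,0)\ge0$.
- $\Psi(q,1-q)=g(\gamma,q)$.
- $\Psi(0,1-q)\ge(1-q)(1-e^{-\gamma})=(1-q)\,g(\gamma,0)$.
- $\Psi(q,0)=\int_0^1\big(1-e^{-2\alpha\min(s,q)}\big)\,ds\ge q\,g(\gamma,1)$, by $\min(s,q)\ge qs$ and concavity. ∎

#### A.3.4 Proof of Theorem 1(a)

Given a point of $\mathcal Q$, take $\boldsymbol a=\alpha\boldsymbol\xi^x+\alpha\boldsymbol\xi^w+\gamma\boldsymbol\xi^z$, which lies in $\mathcal A$. For each $u$, the function $a_u$ is at least the function $M$ of $\mu_u$. By Lemma 4, each demand unit contributes nonnegatively to the objective of (3).

This objective is concave in $\boldsymbol a$ and linear on $\mathcal Q$. The minimax theorem therefore shows that (3) has nonnegative value.

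Let $\boldsymbol a$ now be optimal for (3), and let $Y$ be the lottery of Algorithm 1. Independence of the draws gives

$$\Pr[k_u(Y)<\beta]\ge1-e^{-a_u(\beta)}\ge\phi(a_u(\beta)).$$

Any schedules $\boldsymbol x,\boldsymbol z,\boldsymbol w$ and any $\theta\in\{0,1\}$ define a point of $\mathcal Q$. Take their indicator vectors, and let $\mu_u$ be the point mass at $(k_u(\boldsymbol x),k_u(\boldsymbol z),k_u(\boldsymbol w),k_u(\boldsymbol w)+\theta)$. Consequently,

$$\sum_ud_u\Pr[k_u(Y)<k_u(\boldsymbol w)+\theta]\ge c\sum_ud_u\,G\big(k_u(\boldsymbol x),k_u(\boldsymbol z),k_u(\boldsymbol w)+\theta\big).$$

Let $(X,\boldsymbol z)$ attain $\mathrm{OPT}$, and average over $\boldsymbol x\sim X$ and $\theta$. By (1) and Lemma 2, $\pi^L(Y,\boldsymbol w)\ge c\,\mathrm{OPT}$ for every $\boldsymbol w$. ∎

#### A.3.5 Proof of Theorem 1(c)

By Lemma 2, $\max_Y\min_{\boldsymbol w}\pi^L(Y,\boldsymbol w)\ge\mathrm{OPT}/2$. It remains to compute a maximin lottery.

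Let $\mathcal P$ be the convex hull, over all schedules $\boldsymbol y$, of the vectors $(\mathbb I[k_u(\boldsymbol y)<\beta])_{u,\beta}$. It is a 0/1 polytope of polynomial dimension. By (1), the profit against each $\boldsymbol w$ is a linear function on $\mathcal P$. The maximin problem is thus a linear program over $\mathcal P$ with one constraint for each $\boldsymbol w$.

An NP oracle lets us optimize any linear function over $\mathcal P$ and find a violated constraint. For rational polyhedra of polynomial facet complexity, optimization and separation are polynomially equivalent. Either one also lets us write a given point of a polytope as a convex combination of polynomially many vertices (Grötschel et al., 1988, Chapter 6).

We therefore solve the program, decompose its solution, and use the oracle to recover a schedule for each vertex. ∎

#### A.3.6 Proof of Proposition 1

For (i), give $\boldsymbol\xi^z$ and $\boldsymbol\xi^w$ budget $r$, and take $\boldsymbol a=\frac p{p+2r}(\boldsymbol\xi^x+\boldsymbol\xi^z+\boldsymbol\xi^w)$ in A.3.4. In place of Lemma 4, apply Lemma 3 with $\min(x,z)$ for $x$ and $\lambda=2p/(p+2r)$. This suffices because $G\le\mathbb I[\min(x,z)<b]$. The first inequality of Lemma 2 is unchanged.

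For the other parts, replace $G$ in (3) by $\mathbb I[x<b]$ and take $\boldsymbol a=(\boldsymbol\xi^x+\boldsymbol\xi^w)/2$. Since $H(1)=1/e$, Lemma 3 and the same argument give, for some $c\ge1/e-\varepsilon$, a lottery with

$$\pi^L(Y,\boldsymbol w)\ge c\,B(\boldsymbol w)\quad\text{for all }\boldsymbol w,\qquad\text{where }B(\boldsymbol w)=\max_{\boldsymbol y}\pi^L(\boldsymbol y,\boldsymbol w).\tag{7}$$

For (ii), compute this lottery with unit rewards. Let $f(\boldsymbol y)$ be the demand that $\boldsymbol y$ serves without competition. With unit rewards, $f(\boldsymbol y)\le\pi^L(\boldsymbol y,\boldsymbol w)+f(\boldsymbol w)$ and $\rho f(\boldsymbol w)=\pi^L(\boldsymbol w,\boldsymbol w)$. Hence $\max f\le(1+1/\rho)B(\boldsymbol w)$. Under the actual rewards, the lottery earns at least $c\,B(\boldsymbol w)$, while $\mathrm{OPT}\le R\max f$.

For (iii), in each period apply (7) to the single-period instance given by the currently accumulated demand. Let $\boldsymbol w$ be the follower's realized schedule and $L$ the leader's realized profit. Let $B_t$ be the best single-period profit against his move in period $t$. Conditioning on the past and on his current move gives $\mathbb EL\ge c\,\mathbb E\sum_tB_t$.

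Consider a demand unit from which a best response to $\boldsymbol w$ earns in period $t$. The follower has not reached it earlier. So either the leader has already served it alone, or it is still available in period $t$. Therefore $B(\boldsymbol w)\le L+\sum_tB_t$, and $\mathbb EL\ge\frac c{1+c}\,\mathbb EB(\boldsymbol w)$. Finally, Lemma 2 gives $B(\boldsymbol w)\ge\mathrm{OPT}/2$ for every $\boldsymbol w$. ∎
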